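# Rank Minimization via Online Learning and Spectral Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ linear inequalities over a convex set of matrices have a solution of rank $k^*$. Meka, Jain, Caramanis and Dhillon (2008) showed how to satisfy them to within $\epsilon$ using rank $O(R^2k^*)$, where $R$ is the inverse of the normalized tolerance. They asked whether the dependence on $\epsilon$ can be improved. We give two polynomial-time algorithms that do so for every orthogonally invariant set, including the set used in low-rank kernel learning. The first is deterministic and attains rank $k^*+O((k^*R^2\log m)^{1/3})$. The second uses a randomized perceptron and attains rank $O(Rk^*)$, whatever the dimension and the number of constraints. For arbitrary convex sets we determine, up to a constant, the best approximation factor in the oracle model. In particular, neither guarantee extends to all convex sets.

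## 1. Introduction

Many learning tasks ask for a matrix of small rank that obeys a long list of linear constraints and lies in a simple convex set, such as a norm ball. With $\langle A,X\rangle=\mathrm{Tr}(A^TX)$ and a compact convex set $\mathcal C\subseteq\mathbb R^{n\times n}$, the problem is

$$\min\ \mathrm{rank}(X)\quad\text{s.t.}\quad \langle A_i,X\rangle\ge b_i\ \ (1\le i\le m),\quad X\in\mathcal C. \tag{RMP}$$

We assume that RMP is feasible and denote its optimum by $k^*$. Following (Meka et al., 2008), we access $\mathcal C$ through an oracle $\mathcal O(A,b)$. It returns a minimum-rank $X\in\mathcal C$ with $\langle A,X\rangle\ge b$, or reports that there is none.

A matrix $X\in\mathcal C$ is *$\epsilon$-feasible* if $\langle A_i,X\rangle\ge b_i-\epsilon$ for all $i$. It is a *$(c,\epsilon)$-approximate solution* if also $\mathrm{rank}(X)\le ck^*$. Put

$$\Delta=\max_i\|A_i\|_F,\qquad D=\max_{X\in\mathcal C}\|X\|_F,\qquad R=\frac{\Delta D}{\epsilon},\qquad L=\ln(3+m),$$

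and assume $R\ge1$. The main result of (Meka et al., 2008), their Theorem 4.2, is an $(O(R^2),\epsilon)$-approximation.

We call $\mathcal C$ *invariant* if one of the following holds:

- **(a)** $\mathcal C$ consists of positive semi-definite (p.s.d.) matrices and is closed under $X\mapsto UXU^T$ for orthogonal $U$.
- **(b)** $\mathcal C$ is closed under $X\mapsto UXV^T$ for orthogonal $U,V$.

Examples are the Frobenius ball, all Schatten norm balls, their intersections with the p.s.d. cone, and the p.s.d. matrices of trace one.

Our contributions, all of which use only the oracle $\mathcal O$, are as follows:

- For invariant $\mathcal C$, a deterministic algorithm finds an $\epsilon$-feasible matrix of rank
$$k^*+O\big(\min\{(k^*R^2L)^{1/3},\ R^2L/k^*\}\big)$$
(Theorem 4.3). The exponent of $R$ drops from $2$ to $2/3$. The excess rank is $O(R\sqrt L)$ for every $k^*$, and there is no excess once $k^*$ exceeds a constant times $R^2L$.
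- For invariant $\mathcal C$, a randomized algorithm finds an $(O(R),\epsilon)$-approximate solution (Theorem 4.6). This is the square root of the earlier factor, and it is likewise independent of $m$ and $n$.
- For arbitrary $\mathcal C$, the best factor attainable with polynomially many oracle calls has order
$$\Gamma(R,m)=\min\big\{R^2,\ R\sqrt{\ln(3+m/R)},\ m\big\}$$
(Theorems 3.1 and 4.7).

Polynomial time means polynomially many operations in $m$, $n$ and $R$. We count oracle calls, real arithmetic and spectral decompositions as exact operations.

## 2. Related Work and Background

Greedy and conditional gradient methods give rank proportional to $1/\epsilon$ for smooth objectives (Hazan, 2008; Shalev-Shwartz et al., 2011). The largest violation in RMP is not smooth, and smoothing it brings the rank back to order $\epsilon^{-2}$. Random projection preserves p.s.d. measurements to relative error $\epsilon$ with rank $O(\epsilon^{-2}\log m)$ (Barvinok, 2002; So et al., 2008), but it need not stay inside $\mathcal C$.

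A stronger baseline comes from discrepancy theory. Sparsifying a convex combination reduces to vector balancing (Dadush et al., 2018; Reis & Rothvoss, 2022, Theorem 2 and Remark 1). One can apply this reduction to the output of (Meka et al., 2008), using the theorem of (Banaszczyk, 1998) in its constructive form (Bansal et al., 2018). The result is the factor $O(R\sqrt L)$. We therefore regard $O(\min\{R^2,R\sqrt L\})$ as the bound to beat.

For spectral sets there are also exact rank bounds of the form $k^*+O(\sqrt m)$ (Li & Xie, 2023), which extend the face-dimension argument of (Pataki, 1998). These incur no violation but grow polynomially with $m$.

Several of our tools are borrowed.

- Lemma 4.1 is a form of the majorization description of low-rank convex hulls in (Kim et al., 2019). Its threshold is the one in the $k$-support norm (Argyriou et al., 2012).
- Lemma 4.2 adapts the multiplicative weights walk of (Levy et al., 2017), which builds on (Lovett & Meka, 2012), from the cube to a general convex set.
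- Theorem 4.7 discards large singular directions as in (Larsen, 2019).
- Lemma 4.4 uses the perceptron potential of (Novikoff, 1962). Random directions were used to approach rank one by (Barak et al., 2017), within the sum-of-squares hierarchy.

The improvements come from two observations. First, $d$ unsettled eigenvalues give a walk about $d^2/2$ directions in which to move, whereas $d$ unsettled mixture weights give only $d$. Second, polynomial time suffices to guess $\log m$ perceptron updates, and their effect on the spectrum cancels the cost of a union bound over $m$ constraints.

### 2.1. Online Convex Programming

Let $\mathcal C_k=\mathrm{conv}\{X\in\mathcal C:\mathrm{rank}(X)\le k\}$. We use the argument of (Meka et al., 2008) in the following form.

**Lemma 2.1.** *Let $K$ be a compact convex set of Euclidean diameter at most $2$, and let $z\mapsto(A(z),b(z))$ be linear. Suppose that $f_X(z)=\langle A(z),X\rangle-b(z)$ is $\Lambda$-Lipschitz in $z$ for each $X\in\mathcal C$. Given $k$ and $\delta>0$, one can find one of the following with $O(1+\Lambda^2/\delta^2)$ oracle calls and projections onto $K$:*

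*(i) an average $X\in\mathcal C_k$ of oracle answers of rank at most $k$, with $f_X(z)\ge-\delta$ for all $z\in K$;*

*(ii) a point $z\in K$ with $f_X(z)<0$ for every $X\in\mathcal C$ of rank at most $k$.*

*Proof.* Run online gradient descent on $K$, and call $\mathcal O(A(z_t),b(z_t))$ at each iterate $z_t$. If the answer is "infeasible" or has rank above $k$, then $z_t$ satisfies (ii). Otherwise let $X_t$ be the answer and use $f_{X_t}$ as the loss. Every incurred loss is nonnegative, and the regret after $T$ rounds is $O(\Lambda\sqrt T)$ (Zinkevich, 2003). Hence $\frac1T\sum_tf_{X_t}(z)\ge-O(\Lambda/\sqrt T)$ for all $z\in K$, which gives (i). □

### 2.2. Majorization and Concentration

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the trace norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, with $\sigma_j=0$ for $j>n$. The first two facts are in (Bhatia, 1997) and the next two in (Ledoux, 2001).

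- **(F1)** The sum of the $j$ largest singular values is a norm. Truncating the singular value decomposition gives a nearest matrix of rank at most $j$, in both the trace and the Frobenius norm.
- **(F2)** Let $y,\mu$ be nonnegative nonincreasing vectors with $\sum_{i\le j}y_i\le\sum_{i\le j}\mu_i$ for all $j$. Then $y$ is a convex combination of signed permutations of $\mu$. If the totals agree, unsigned permutations suffice.
- **(F3)** (Lévy.) If $f$ is $\Lambda$-Lipschitz on the unit sphere of $\mathbb R^N$, then $\Pr[f>\mathbb Ef+t\Lambda]\le2e^{-c_0t^2N}$ for an absolute constant $c_0>0$.
- **(F4)** (Talagrand.) A convex $\Lambda$-Lipschitz function on $\mathbb R^N$, evaluated at independent uniform signs, deviates from its median by more than $t\Lambda$ with probability at most $4e^{-t^2/16}$.
- **(F5)** If $G$ has $s$ columns of independent uniform signs, then $\mathbb E\|MG\|\le\sqrt{\pi/2}\,(\|M\|_F+\sqrt s\,\|M\|)$.

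For Gaussian $G$, (F5) holds without the factor $\sqrt{\pi/2}$ (Halko et al., 2011, Proposition 10.1). The stated form follows by applying Jensen's inequality to the absolute values of the Gaussian entries.

## 3. Computational Complexity

We first show how far the oracle alone can go when nothing else is known about $\mathcal C$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\Gamma(R,m)\ge1/c$ and let $n$ be sufficiently large. Consider a randomized algorithm that accesses $\mathcal C$ only through at most $e^{cn}$ oracle calls. For some instance with parameters $n,m,R$ and $k^*=1$, and some valid oracle, the algorithm fails with probability at least $1/2$ to output a $(c\,\Gamma(R,m),\epsilon)$-approximate solution.*

*Proof.* We hide a feasible rank-one matrix among decoys that answer almost every query at least as well.

*Parameters.* We need positive integers $g,l$ with
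$$g2^l\le m,\qquad g\sqrt l\le R/9,\qquad N:=gl=\Omega(\Gamma(R,m)).$$
Put $\rho=R/9\ge1$. If $m<2\rho$, take $l=1$ and $g=\lfloor m/2\rfloor$. Otherwise take $l=\lfloor\min\{\rho^2,\log_2(m/\rho)\}\rfloor$ and $g=\lfloor\rho/\sqrt l\rfloor$, so that $N\ge\rho\sqrt l/2$.

*The sets.* Choose orthonormal vectors $e_1,\dots,e_N,f_1,\dots,f_{n'}$ in $\mathbb R^n$, where $n'\ge n/2$ is a multiple of $N$. Let $F$ be the span of the $f_j$, let $\Pi$ be the projection onto $F$, and let $\bar e=\frac1N\sum_ae_a$. Split $\{1,\dots,n'\}$ into equal classes $J_1,\dots,J_N$. Define
$$Y_j^\pm=(e_a\pm f_j)(e_1\pm f_j)^T\quad(j\in J_a),\qquad X_w=(\bar e+w)(e_1+w)^T,$$
where $w$ is a uniformly random unit vector of $F$. Both $\mathbb EX_w$ and the average of the $Y_j^\pm$ equal $M=\bar ee_1^T+\Pi/n'$.

Let $\mathcal C^0$ be the convex hull of the matrices $2Y_j^\pm$ and of all matrices $uv^T/4$ such that $\|u\|,\|v\|\le1$ and at least one of $u,v$ lies in $F$. The instance uses $\mathcal C^w=\mathrm{conv}(\mathcal C^0\cup\{X_w\})$, for which $D=4$.

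*The constraints.* Write $p_a(X)=e_a^TXe_1$, and split $\{1,\dots,N\}$ into $g$ blocks of size $l$. For every block $B$ and every $\xi\in\{\pm1\}^B$, impose
$$l^{-1/2}\sum_{a\in B}\xi_a\big(p_a(X)-1/N\big)\ge0.$$
Repeat constraints to obtain exactly $m$. Then $\Delta=1$ and $\epsilon=4/R$. Since $X_w$ is feasible and $0$ is not, $k^*=1$. Every $\epsilon$-feasible $X$ satisfies
$$\sum_a|p_a(X)-1/N|\le g\sqrt l\,\epsilon<1/2. \tag{1}$$

*No member of $\mathcal C^0$ of rank at most $N/4$ satisfies (1).* For $X\in\mathcal C^0$, let $y_j$ be twice the total weight of $2Y_j^+$ and $2Y_j^-$ in a convex representation of $X$. Then $p_a(X)=\sum_{j\in J_a}y_j$, and $\Pi X\Pi$ is within trace-norm distance $1/4$ of $\sum_jy_jf_jf_j^T$.

If $\mathrm{rank}(X)\le N/4$, then by (F1) the entries of $y$ other than the $\lfloor N/4\rfloor$ largest sum to at most $1/4$. At least $3N/4$ classes contain none of those largest entries. These classes contribute at least $3/4-1/4$ to the left side of (1).

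*The algorithm does not leave $\mathcal C^0$.* Fix $A$. Let $\phi(A)=\max_{X\in\mathcal C^0}\langle A,X\rangle$ and $\beta=\max\{\|\Pi A\|,\|A\Pi\|\}$. Then
$$\phi(A)\ge\max\{2\langle A,M\rangle,\ \beta/4\}\ge\langle A,M\rangle+\beta/8.$$
The function $w\mapsto\langle A,X_w\rangle$ is $2\sqrt2\beta$-Lipschitz on the sphere. So (F3) gives
$$\Pr_w[\langle A,X_w\rangle>\phi(A)]\le2e^{-\Omega(n)}. \tag{2}$$

Define an oracle for $\mathcal C^0$ as follows. It returns $0$ if $b\le0$, a fixed rank-one maximizer if $0<b\le\phi(A)$, and "infeasible" otherwise. Outside the event in (2), this answer is also valid for $\mathcal C^w$, and we let the oracle for $\mathcal C^w$ give it.

Fix the algorithm's random choices and run it against the oracle for $\mathcal C^0$. Its queries and its output $\bar X$ do not depend on $w$. If $\bar X\notin\mathcal C^0$, add to the list of queries a matrix $A$ with $\langle A,\bar X\rangle>\phi(A)$.

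By (2), with probability at least $1/2$ the event in (2) occurs for no matrix in the list. In that case the run on $\mathcal C^w$ also outputs $\bar X$, and either $\bar X\notin\mathcal C^w$ or $\bar X\in\mathcal C^0$. Either way, $\bar X$ is not an $\epsilon$-feasible matrix of rank at most $N/4$. Averaging over the algorithm's choices yields a fixed $w$ as claimed. □

## 4. Methodology

Each of our algorithms finds a nearly feasible point of $\mathcal C_k$ and then lowers its rank without leaving $\mathcal C$.

Rescale so that $\Delta=D=1$ and $\epsilon=1/R$. We may assume $|b_i|\le1$, since a constraint with $b_i\le-1$ holds throughout $\mathcal C$. We may also assume $k^*\ge1$, since the call $\mathcal O(0,0)$ tests whether $0\in\mathcal C$.

We run each algorithm for $k=1,\dots,n$ and keep the $\epsilon$-feasible output of least rank. Outputs lie in $\mathcal C$ by construction, so only the linear constraints need to be tested. It therefore suffices to analyze $k=k^*$.

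Apply Lemma 2.1 with $K$ the probability simplex, $f_X(p)=\sum_ip_i(\langle A_i,X\rangle-b_i)$ and $\delta=\epsilon/2$. An optimal solution rules out (ii), so we obtain an $\epsilon/2$-feasible matrix in $\mathcal C_k$. We call it the *initial point*.

Now let $\mathcal C$ be invariant and let $X\in\mathcal C_k$. Write $X=U\,\mathrm{diag}(x)V^T$ with $x=\sigma(X)$, taking $U=V$ in case (a). A matrix in $\mathcal C$ of rank at most $k$ has trace norm at most $\sqrt k$, so $\sum_jx_j\le\sqrt k$.

For an integer $s$ with $k\le s<\mathrm{rank}(X)$, define the *$s$-level* $\tau>0$ by
$$\sum_j\min\{x_j,\tau\}=s\tau. \tag{3}$$
It exists because $\sum_j\min\{x_j/\tau,1\}$ decreases continuously from $\mathrm{rank}(X)$ to $0$. Let $h$ be the number of $x_j$ that are at least $\tau$. From (3) and $s<\mathrm{rank}(X)$ we get
$$\tau\le\sqrt k/s,\qquad h<s,\qquad\sum_{j>h}x_j=(s-h)\tau.$$
For a symmetric matrix $Z$ of order $n-h$, put $X[Z]=U(\mathrm{diag}(x_1,\dots,x_h)\oplus Z)V^T$.

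**Lemma 4.1.** *If $0\preceq Z\preceq\tau I$ and $\mathrm{Tr}\,Z=(s-h)\tau$, then $X[Z]\in\mathcal C$.*

*Proof.* Write $X=\sum_tp_tX_t$ as a convex combination of members of $\mathcal C$ of rank at most $k$, and let $\mu=\sum_tp_t\sigma(X_t)$. Invariance and convexity give $\mathrm{diag}(\mu)\in\mathcal C$.

The sequence $\psi(j)=\sum_{i\le j}\mu_i$ is concave, and it is constant for $j\ge k$. By (F1), $\psi(j)\ge\sum_{i\le j}x_i$. In particular,
$$\psi(h)\ge\sum_{i\le h}x_i,\qquad\psi(s)=\psi(n)\ge\sum_{i\le h}x_i+(s-h)\tau.$$

Let $y=\sigma(X[Z])$. For $j\le h$, the $j$-th partial sums of $y$ and $x$ agree. For $h\le j\le s$, concavity gives
$$\sum_{i\le j}y_i\le\sum_{i\le h}x_i+(j-h)\tau\le\psi(j).$$
For $j\ge s$ we have $\sum_{i\le j}y_i\le\sum_ix_i\le\psi(j)$. In case (a), the totals of $y$ and $\mu$ both equal $\mathrm{Tr}\,X$. So in both cases (F2) gives $\mathrm{diag}(y)\in\mathcal C$, and invariance gives $X[Z]\in\mathcal C$. □

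Replacing a principal block of $U^TXV$ by another symmetric block changes $\langle A_i,X\rangle$ by the inner product of the difference with a matrix $B_i$. This $B_i$ is the symmetric part of the corresponding block of $U^TA_iV$, so $\|B_i\|_F\le1$. We call the $B_i$ the *induced constraints*.

### 4.1. Rank Minimization via a Multiplicative Weights Walk

For a point $z$ of a compact convex set $P$, let
$$E(z)=\{v:z\pm\delta v\in P\text{ for some }\delta>0\}.$$
This is the subspace parallel to the smallest face of $P$ that contains $z$.

**Lemma 4.2.** *Let $P$ lie within Euclidean distance $r$ of $z_0\in P$. Let $a_1,\dots,a_m$ have norm at most $1$, let $q\ge1$ be an integer, and put $\ell=\ln(3+m/q)$. There is $z\in P$ with $\dim E(z)<q$ and*
$$\langle a_i,z_0-z\rangle\le6r\sqrt{\ell/q}\qquad\text{for all }i.$$
*It can be found in at most $q\ell+\dim P$ steps. Each step uses linear algebra, the subspace $E(z)$, and the point at which a ray leaves $P$.*

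*Proof.* A move within $P$ along a direction of $E(z)$ never raises $\dim E(z)$. It lowers this dimension if it continues to the end of the ray. If $q<8$, make such maximal moves until $E(z)=\{0\}$. The error is at most $r$, which is within the claimed bound.

Suppose $q\ge8$. Start at $z=z_0$ and set
$$\eta=\sqrt{q\ell}/r,\qquad w_i=e^{\eta\langle a_i,z_0-z\rangle},\qquad\Phi=\sum_iw_i.$$
Call $i$ *heavy* if $w_i>4\Phi/q$. Fewer than $q/4$ indices are heavy.

While $\dim E(z)\ge q$, consider the vectors of $E(z)$ orthogonal to $z-z_0$, to $\sum_iw_ia_i$, and to every heavy $a_i$. They form a subspace of dimension at least $q-2-q/4\ge q/2$. The quadratic form $\sum_iw_i\langle a_i,v\rangle^2$ has trace at most $\Phi$. Hence it is at most $2\Phi/q$ at some unit vector $v$ of this subspace. Move to $z+\delta v$, with the largest $\delta\le1/\eta$ that stays in $P$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, the step multiplies $\Phi$ by at most $1+2\eta^2\delta^2/q$. By orthogonality, the squared step lengths sum to $\|z-z_0\|^2\le r^2$. Thus $\Phi\le me^{2\ell}$ throughout.

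A weight changes only when it is not heavy, and then by a factor of at most $e$. Therefore
$$w_i\le\max\{1,\ 4e(m/q)e^{2\ell}\}\le e^{6\ell},$$
which is the claimed error bound. At most $r^2\eta^2=q\ell$ steps have length $1/\eta$, and every other step lowers $\dim E(z)$. □

Algorithm 1 runs this walk on the set of matrices permitted by Lemma 4.1. An eigenvalue is called *fractional* if it lies in $(0,\tau)$.

> **Algorithm 1: RMP-Walk**
>
> **Require:** integers $k,u\ge1$.
>
> 1. Compute the initial point $X$ and set $s=k+u-1$. If $\mathrm{rank}(X)\le s$, return $X$.
> 2. Compute the $s$-level $\tau$ and the index $h$. Set $Z=\mathrm{diag}(x_{h+1},\dots,x_n)$.
> 3. While $Z$ has $d>u$ fractional eigenvalues:
>    - Let $Z_0$ be the restriction of $Z$ to the span of their eigenvectors.
>    - Set $P=\{Z':0\preceq Z'\preceq\tau I_d,\ \mathrm{Tr}\,Z'=\mathrm{Tr}\,Z_0\}$.
>    - Apply Lemma 4.2 to $P$, $Z_0$ and the induced constraints on this span, with $q=\lceil d^2/8\rceil$. Replace $Z_0$ by the result.
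> 4. Return $X[Z]$.

**Theorem 4.3.** *Let $\mathcal C$ be invariant, and put*
$$t=\min\big\{(120^2k^*R^2L)^{1/3},\ 120^2R^2L/k^*\big\}.$$
*With $k=k^*$ and $u=\lceil t\rceil$, Algorithm 1 outputs in deterministic polynomial time an $\epsilon$-feasible matrix of rank at most $k^*+2(\lceil t\rceil-1)$. In particular, the rank is at most*
$$k^*+49(k^*R^2L)^{1/3}\qquad\text{and at most}\qquad k^*+240R\sqrt L,$$
*and it is at most $k^*$ when $k^*\ge120^2R^2L$.*

*Proof.* The claim is immediate if the algorithm stops in step 1. Otherwise the output lies in $\mathcal C$ by Lemma 4.1.

Consider one pass through step 3, in which $d\ge2$. If $Z'\pm\delta H\in P$, then $H$ is traceless and vanishes on the kernels of $Z'$ and $\tau I-Z'$. Conversely, every such symmetric $H$ lies in $E(Z')$. So if $Z'$ has $f\ge1$ fractional eigenvalues, then
$$\dim E(Z')=f(f+1)/2-1.$$
For $f\ge(d+1)/2$ this integer exceeds $d^2/8$, so it is at least $q$. Each pass therefore at least halves the number of fractional eigenvalues. Computing $E(Z')$ and the end of a ray are eigenvalue problems, so the running time is polynomial.

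Two members of $P$ differ by at most $\tau$ in operator norm, so we may take $r=\tau\sqrt d$. The pass lowers each constraint value by at most
$$6\tau\sqrt d\,\sqrt{8L/d^2}\le17\tau\sqrt{L/d}.$$
The values of $d$ decrease geometrically and all exceed $u$. Using $\tau\le\sqrt k/s$ and $s\ge\max\{k,u\}$, the total loss is at most
$$60\tau\sqrt{L/u}\le\frac{60\sqrt{kL}}{\max\{k,u\}\sqrt u}\le\frac1{2R}.$$
The last inequality holds because $u\ge t$. Hence the output is $\epsilon$-feasible.

Finally, $\mathrm{Tr}\,Z=(s-h)\tau$. If no fractional eigenvalue remains, the output has rank $s$. Otherwise at most $s-h-1$ eigenvalues of $Z$ equal $\tau$, and at most $u$ are fractional. In both cases the rank is at most $s+u-1=k+2(u-1)$. The remaining statements follow from the definition of $t$ and the inequality $\min\{a,b\}\le a^{3/4}b^{1/4}$. □

### 4.2. Rank Minimization via a Randomized Perceptron

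To remove the dependence on $m$, we choose the point of $\mathcal C_k$ more carefully. We look for one whose $(k+1)$-st singular value is $O(k^{3/2}/L)$, and we then replace its small singular values by a random sample.

Let $H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, whose eigenvalues are $\pm\sigma_j(X)$. For $W\in\mathbb R^{2n\times k}$ and $\theta>0$, define
$$K_W=\Big\{(p,Q):\ p\in\mathbb R^m_{\ge0},\ Q\succeq0,\ QW=0,\ \sum_ip_i+\mathrm{Tr}\,Q=1\Big\},$$
$$f_X(p,Q)=\sum_ip_i(\langle A_i,X\rangle-b_i)+\langle Q,\theta I-H(X)\rangle. \tag{4}$$

> **Algorithm 2: RMP-Perceptron**
>
> **Require:** an integer $k\ge1$.
>
> 1. Set $T=\lceil L\rceil$ and $s=\lceil5000kR\rceil$.
> 2. Call Flatten$(k,T)$ until it returns a matrix $X$. Fail after $3\cdot11^T$ unsuccessful calls.
> 3. If $\mathrm{rank}(X)\le2s$, return $X$. Otherwise return Sample$(X,s)$.
>
> **function** Flatten$(k,T)$
>
> Set $W=0$ and $\theta=4k^{3/2}/T$. Repeat the following $T$ times, and fail if nothing is returned.
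>
> 1. Apply Lemma 2.1 to $K_W$ and (4), with $\delta=\min\{\epsilon/2,\theta\}$. In case (i), return $X$.
> 2. In case (ii), let $(p,Q)$ be the point found, and fail if $Q=0$. Compute an eigendecomposition $Q/\mathrm{Tr}\,Q=\sum_j\rho_jv_jv_j^T$.
> 3. Add $\sum_j\sqrt{\rho_j}\,v_j\xi_j^T$ to $W$, where the $\xi_j\in\{\pm1\}^k$ are independent and uniform.
>
> **function** Sample$(X,s)$
>
> 1. Let $\tau$ be the $k$-level of $X$ and let $\Sigma=\mathrm{diag}(x_{s+1},\dots,x_n)$.
> 2. Draw $G\in\{\pm1\}^{(n-s)\times s}$ uniformly. Fail if $\|\Sigma^{1/2}G\|>20\sqrt{k\tau}$.
> 3. Set $\widehat\Sigma=\Sigma^{1/2}GG^T\Sigma^{1/2}/s$, and return $U(\mathrm{diag}(x_1,\dots,x_s)\oplus\widehat\Sigma)V^T$.

**Lemma 4.4.** *Flatten runs in time polynomial in $m,n,R,T$. Any matrix $X$ that it returns is $\epsilon/2$-feasible, lies in $\mathcal C_k$, and satisfies $\sigma_{k+1}(X)\le8k^{3/2}/T$. If $k=k^*$, it returns a matrix with probability at least $11^{-T}$.*

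*Proof.* The Lipschitz constant of (4) is at most $2\sqrt m+\theta\sqrt{2n}+\sqrt2$. To project onto $K_W$, compress $Q$ to $\ker W^T$, diagonalize it, and project $p$ together with the eigenvalues onto a simplex. This gives the running time.

In case (i), taking $Q=0$ shows that $X$ is $\epsilon/2$-feasible. Taking $p=0$ and $Q=vv^T$ shows that $v^TH(X)v\le2\theta$ for every unit vector $v\in\ker W^T$. This subspace has codimension at most $k$, so the min-max principle gives $\sigma_{k+1}(X)\le2\theta$.

Now let $k=k^*$ and fix an optimal solution $X^*$. Write the positive part of $H(X^*)$ as $SS^T$ with $S\in\mathbb R^{2n\times k}$. Then $\|S\|_F^2=\|X^*\|_*\le\sqrt k$.

In case (ii) we have $f_{X^*}(p,Q)<0$. Since $X^*$ is feasible,
$$\langle Q,SS^T\rangle\ge\langle Q,H(X^*)\rangle>\theta\,\mathrm{Tr}\,Q,$$
and in particular $Q\ne0$. The update $Y=\sum_j\sqrt{\rho_j}\,v_j\xi_j^T$ always satisfies $\|Y\|_F^2=k$ and $\langle Y,W\rangle=0$.

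The quantity $\zeta=\langle Y,S\rangle$ is a weighted sum of independent signs, with
$$\mathbb E\zeta^2=\langle Q,SS^T\rangle/\mathrm{Tr}\,Q>\theta,\qquad\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2.$$
The Paley–Zygmund inequality gives $\Pr[\zeta^2\ge\mathbb E\zeta^2/4]\ge3/16$. Call the update *good* if $\zeta>\sqrt\theta/2$. By symmetry, it is good with probability at least $3/32>1/11$, whatever happened earlier.

So with probability at least $11^{-T}$, every update that is made is good. If $T$ good updates were made, then $\|W\|_F^2=Tk$ and
$$T\sqrt\theta/2<\langle W,S\rangle\le\sqrt{Tk}\;k^{1/4}=T\sqrt\theta/2,$$
which is impossible. On this event, Flatten therefore returns a matrix. □

**Lemma 4.5.** *Let $\mathcal C$ be invariant, let $s\ge400k$, and let $X\in\mathcal C_k$ have rank above $2s$. Any matrix $\widehat X$ returned by Sample lies in $\mathcal C$ and has rank at most $2s$. With probability at least $0.9$, a matrix is returned and*
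$$\max_i|\langle A_i,\widehat X-X\rangle|\le\frac{880}{s}\sqrt{L\sqrt k\,\sigma_{s+1}(X)}.$$

*Proof.* The rank bound is clear. Put $\nu=x_{s+1}=\|\Sigma\|$. The index $h$ of the $k$-level satisfies $h<k\le s$, so $\nu<\tau$. Equation (3) for the $k$-level then gives
$$s\nu+\mathrm{Tr}\,\Sigma\le k\tau\le\sqrt k. \tag{5}$$

Let $\Omega$ be the set of real $(n-s)\times s$ matrices $G$ with $\|\Sigma^{1/2}G\|\le20\sqrt{k\tau}$. By (F5) and (5), $\mathbb E\|\Sigma^{1/2}G\|\le\sqrt{\pi k\tau}$. Markov's inequality gives $\Pr[G\notin\Omega]<0.09$.

For a sign matrix $G\in\Omega$ we have $\mathrm{Tr}\,\widehat\Sigma=\mathrm{Tr}\,\Sigma$ and $\|\widehat\Sigma\|\le400k\tau/s\le\tau$. Apply Lemma 4.1 at the $k$-level with $Z=\mathrm{diag}(x_{h+1},\dots,x_s)\oplus\widehat\Sigma$. It shows that $\widehat X\in\mathcal C$.

For the error, fix $B\succeq0$ with $\|B\|_F\le1$. The function $F(G)=\langle B,\widehat\Sigma\rangle$ is a convex quadratic, with gradient $\frac2s\Sigma^{1/2}B\Sigma^{1/2}G$. On $\Omega$ this gradient has Frobenius norm at most
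$$\frac2s\,\|\Sigma^{1/2}\|\,\|B\|_F\,\|\Sigma^{1/2}G\|\le\frac{40\sqrt{k\tau\nu}}s=:\Lambda.$$
Let $\widetilde F$ be the supremum of the tangent affine functions of $F$ at the points of $\Omega$. It is convex, it is $\Lambda$-Lipschitz everywhere, and it equals $F$ on $\Omega$.

For a sign vector $\xi$ and a symmetric matrix $M$, the variance of $\xi^TM\xi$ is at most $2\|M\|_F^2$. As $F$ is an average of $s$ independent terms of this form, (5) gives
$$\mathbb EF=\langle B,\Sigma\rangle,\qquad\mathrm{Var}\,F\le2\nu^2/s\le\Lambda^2/800.$$
By Chebyshev's inequality, with probability above $1/2$ we have both $G\in\Omega$ and $|F-\mathbb EF|\le\Lambda$. Every median of $\widetilde F$ is therefore within $\Lambda$ of $\langle B,\Sigma\rangle$. Now (F4) yields
$$\Pr\big[G\in\Omega\text{ and }|\langle B,\widehat\Sigma-\Sigma\rangle|>11\sqrt L\,\Lambda\big]\le4e^{-6L}.$$

Apply this to the positive and negative parts of each induced constraint. The total failure probability is at most $0.09+8m/(m+3)^6<0.1$. Otherwise every error is at most $22\sqrt L\,\Lambda$, and $k\tau\le\sqrt k$ gives the stated bound. □

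**Theorem 4.6.** *Let $\mathcal C$ be invariant. Algorithm 2 runs in polynomial time. For $k=k^*$ it outputs, with probability at least $0.85$, an $(O(\Delta D/\epsilon),\epsilon)$-approximate solution to RMP.*

*Proof.* There are at most $3\cdot11^T=O(m^{2.4})$ calls to Flatten. By Lemma 4.4, one of them succeeds with probability at least $1-e^{-3}>0.95$. It gives an $\epsilon/2$-feasible $X\in\mathcal C_k$ with
$$\sigma_{s+1}(X)\le\sigma_{k+1}(X)\le8k^{3/2}/L.$$
If Sample is called, then by Lemma 4.5, with probability at least $0.9$ it returns a member of $\mathcal C$ with additional error at most
$$\frac{880}s\sqrt{L\sqrt k\cdot\frac{8k^{3/2}}L}\le\frac{2500k}s\le\frac\epsilon2.$$
The output has rank at most $2s=O(Rk^*)$. □

The output can be checked, so independent repetitions make the failure probability exponentially small.

### 4.3. Rank Minimization over Arbitrary Convex Sets

Without invariance we can still run the walk on the mixture weights of the initial point. This sharpens the logarithm in the baseline of Section 2 enough to match Theorem 3.1.

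**Theorem 4.7.** *For every compact convex $\mathcal C$, an $(O(\Gamma(R,m)),\epsilon)$-approximate solution can be found in deterministic polynomial time.*

*Proof.* The factor $O(R^2)$ is due to (Meka et al., 2008). The factor $m+1$ follows from Carathéodory's theorem, applied to the constraint values of the terms of the initial point. It remains to attain the factor $d_0=1536R\sqrt\ell$, where $\ell=\ln(3+m/R)$.

Suppose the current point is $\sum_{j\le d}p_jX_j$, with $d>d_0$ positive weights and each $X_j\in\mathcal C$ of rank at most $k$. The squared singular values of the map $Mz=\sum_jz_jX_j$ sum to at most $d$. So $M$ has norm at most $\sqrt8$ on a subspace $E_0\subseteq\mathbb R^d$ of codimension at most $d/8$.

Let $P$ consist of the probability vectors $z\in p+E_0$ with $z_j=p_j$ when $p_j\ge8/d$, and $z_j\le8/d$ otherwise. Let $a_i$ be the projection of $M^*A_i/\sqrt8$ onto $E_0$, so that $\|a_i\|\le1$. Apply Lemma 4.2 with $z_0=p$, $r=8/\sqrt d$ and $q=\lceil d/8\rceil\ge R$. Each constraint value drops by at most
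$$\sqrt8\cdot6\cdot\frac8{\sqrt d}\sqrt{\frac{8\ell}d}=\frac{384\sqrt\ell}d.$$

If the result $z$ has $f$ coordinates in $(0,8/d)$, then $f-d/8-1\le\dim E(z)<d/8$. At most $d/8$ coordinates are $8/d$ or larger. Thus $z$ has fewer than $3d/8+1\le d/2$ nonzero coordinates.

Repeat until at most $d_0$ terms remain. The total loss is at most $768\sqrt\ell/d_0=\epsilon/2$, and the rank is at most $d_0k$. □

### 4.4. Discussion

**Comparison of the approaches:** For invariant sets, the two algorithms together give the factor
$$O\Big(1+\min\big\{R,\ (R^2L/k^{*2})^{1/3}\big\}\Big).$$
When $m$ is polynomial in $R$, this is at most $R^{2/3}$ up to a logarithmic factor, against $R\sqrt L$ for the baseline. When $m$ is unrestricted, it is $O(R)$, against $O(R^2)$.

**The exponent $2/3$:** No procedure that rounds an arbitrary point of $\mathcal C_k$ can have a smaller exponent. Let $\mathcal C$ be the p.s.d. part of the unit Frobenius ball in dimension $d\ge k$. The matrix $X=\sqrt k\,I/d$ lies in $\mathcal C_k$. Use $2d^2$ inequalities to fix its entries.

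By (F1), a matrix of rank at most $d/2$ is at Frobenius distance at least $\sqrt{k/(2d)}$ from $X$. It therefore violates some inequality by at least $\sqrt{k/2}\,d^{-3/2}$. Taking the largest $d$ with $d^3<kR^2/2$ forces rank $\Omega((kR^2)^{1/3})$ whenever $k\le R/4$.

**Limitations:** The preceding example limits rounding only, since its optimal rank is $d$ rather than $k$. We do not prove that Theorems 4.3 and 4.6 are optimal among all algorithms for invariant sets. Entrywise $\ell_p$ balls with $p\ne2$ are not invariant, so only Theorem 4.7 applies to them. The constants have not been optimized, and we report no experiments.

## 5. Low-rank Kernel Learning

In the formulation of (Meka et al., 2008, Section 5), one seeks a p.s.d. kernel of minimum rank in the unit Frobenius ball. The constraints bound the distances between given pairs of the $n$ data points, and require a given correlation with a base kernel of unit Frobenius norm.

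This set is invariant of type (a), and its oracle is a single eigendecomposition. We have $D=1$, $\Delta\le2$ and $m=O(n^2)$. If $r^*$ is the optimal rank, Theorems 4.3 and 4.6 give an $\epsilon$-feasible kernel of rank
$$\min\Big\{\,r^*+O\Big(\big(r^*\log n/\epsilon^2\big)^{1/3}\Big),\ \ O(r^*/\epsilon)\,\Big\},$$
compared with their $O(r^*/\epsilon^2)$. The kernel is exactly p.s.d. and satisfies the norm bound exactly.

## 6. Conclusion

The dependence on $\epsilon$ in the guarantee of (Meka et al., 2008) can be improved for every invariant set. The factor $R^2$ becomes $R$ with no dependence on the size of the instance. If a logarithm of $m$ is allowed, the guarantee becomes additive and the exponent becomes $2/3$. For arbitrary sets given by the oracle, the optimal factor is $\Theta(\Gamma(R,m))$, so $R^2$ is optimal only when $m$ is exponential in $R^2$.

Two questions remain for invariant sets. Can a polynomial-time algorithm attain a factor $o(R)$ that is independent of $m$? Can the excess rank be bounded by a function of $R$ alone?
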